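# Cooperative Output Tracking under Multiplicative Measurement Noises: A Sharp Constant on Digraphs and a Near-Square-Root Law on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much multiplicative measurement noise heterogeneous linear followers can tolerate while tracking an unstable linear leader. Let $\sigma^2$ be the noise intensity, $\lambda^u$ the sum of the real parts of the leader's unstable eigenvalues, and $\lambda_1$ the smallest eigenvalue of the grounded Laplacian. Under the usual output regulation assumptions, Li and Li obtained mean square bounded tracking on undirected graphs when $\sigma^2\lambda^u<\lambda_1/4$. We show that, in their class of strategies, $\sigma^2\lambda^u<\lambda_1/2$ suffices on every digraph rooted at the leader. On undirected graphs, a local filter with no additional communication raises the bound to the order $\sqrt{\lambda_1}/\ln^2(1/\lambda_1)$ for small $\lambda_1$. We also prove converses for mean square stable linear time-invariant observers with equal link intensities. The first condition is necessary on acyclic graphs with a single output. For scalar leaders, both orders are optimal, over digraphs and undirected graphs respectively, among designs that know only a lower bound on $\lambda_1$.

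**Index Terms.** Heterogeneous multi-agent system, multiplicative measurement noise, distributed observer, mean square tracking.

## I. Introduction

Agents with different dynamics can track a common leader if each of them estimates the leader's state and solves a local regulation problem ([2], [3]). The estimates are exchanged over a network, so the quality of the links determines which leaders can be tracked.

Fading and logarithmic quantization lead to noises proportional to the transmitted relative state. Ni and Li [4], Li, Wu and Zhang [5], and Djaidja and Wu [6] studied such noises for integrators, the last on digraphs. Zong *et al.* ([7], [8]) treated general linear agents through a generalized Riccati equation. Hou, Zong and He [9] recently designed adaptive protocols on digraphs, with the noise acting on the agents rather than on the links. For heterogeneous followers with additive and multiplicative link noises, Li and Li [1, Theorem 1] proved mean square bounded output tracking for an observable leader and an undirected follower graph, provided that
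$$\sigma^2\lambda^u<\lambda_1/4. \tag{1}$$
For scalar agents on a star they found the constant $1/2$, and they pointed out the gap. We know of no weaker general condition for their model. On a path or ring of $N$ followers with one link to the leader, (1) restricts $\sigma^2\lambda^u$ to the order $N^{-2}$.

Local memory is known to help in noise-free networks. It accelerates averaging [11], and Gu, Marinovici and Lewis [10] used a dynamic filter to relax the consensusability condition for unstable discrete-time agents. However, acceleration amplifies noise [12]. When the noise is multiplicative, this amplification is fed back into the loop and can destroy stability. We determine, in the worst case over graphs, how much of the benefit survives. Under the assumptions of Section II, our contributions are the following.

(i) With the strategies of [1], the condition $\sigma^2\lambda^u<\lambda_1/2$ suffices for every detectable leader and every digraph rooted at the leader. On acyclic graphs with a single output and equal link intensities, it is also necessary for mean square stability of the observers.

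(ii) On undirected graphs, a local filter driven by the same measurements achieves tracking whenever
$$\sigma^2\lambda^u<\frac{\sqrt{\lambda_1}}{6\,(6+\ln(1/\lambda_1))^2}.$$
Every such network of $N$ followers therefore tolerates the order $1/(N\ln^2N)$.

(iii) For a scalar unstable leader and equal link intensities, we bound what mean square stable observers can tolerate. On a ring with one link to the leader, static gains cannot exceed the order $N^{-2}$, and linear time-invariant filters cannot exceed $N^{-1}$. If the design knows only a lower bound on $\lambda_1$, then the order in (ii), including the squared logarithm, is optimal over undirected graphs, and the order in (i) is optimal over digraphs.

Section II describes the model, Section III states the results, Section IV compares the bounds numerically, and Section V lists open questions. All proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\otimes$ the Kronecker product, and $\mathbf i$ the imaginary unit. The vectors $e_1,\dots,e_N$ are the standard basis of $\mathbb R^N$, and $e_0=0$. Inequalities between symmetric matrices refer to the semidefinite order. For a stable strictly proper transfer function $h$, put $\|h\|_2^2=\frac1{2\pi}\int_{\mathbb R}|h(\mathbf i\omega)|^2d\omega$.

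## II. Problem Formulations

The leader and the followers $i=1,\dots,N$ obey
$$\dot x_0=A_0x_0,\quad y_0=C_0x_0;\qquad \dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,$$
where $x_0\in\mathbb R^n$ and $y_0,y_i\in\mathbb R^p$. Initial values are deterministic.

For $1\le i\le N$ and $0\le j\le N$, let $a_{ij}=1$ if follower $i$ hears agent $j\ne i$, and $a_{ij}=0$ otherwise. Follower $i$ is *informed* if $a_{i0}=1$. Let $\mathcal L$ be the Laplacian of the follower graph, and set
$$F=\mathrm{diag}(a_{i0}),\qquad M=\mathcal L+F,\qquad \lambda^u=\sum_{l=1}^n\max\{\mathrm{Re}\,\lambda_l(A_0),0\}.$$
We write $\lambda_1$ for the smallest real part of an eigenvalue of $M$. By Perron–Frobenius theory it is itself an eigenvalue.

### A. Admissible observation and control strategies

Let $\hat x_{i0}$ be follower $i$'s estimate of $x_0$, and put $\hat x_{00}=x_0$. The link from $j$ to $i$ produces
$$dz_{ij}=C_0(\hat x_{j0}-\hat x_{i0})(dt+\sigma_{ij}\,dw_{2ij})+\Upsilon_{ij}\,dw_{1ij},$$
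where $\Upsilon_{ij}\in\mathbb R^p$ and $\sigma_{ij}^2\le\sigma^2$ for a given $\sigma>0$. As in [1], follower $i$ uses only the two signals
$$Z_{1i}=\sum_{j\ge1}a_{ij}z_{ij},\qquad Z_{2i}=a_{i0}z_{i0}.$$
The class $\mathcal J_d$ consists of the distributed observers
$$\begin{aligned}d\hat x_{i0}&=(A_0\hat x_{i0}+D_i\eta_i)\,dt+G_{1i}\,dZ_{1i}+G_{2i}\,dZ_{2i},\\ d\eta_i&=E_i\eta_i\,dt+W_{1i}\,dZ_{1i}+W_{2i}\,dZ_{2i},\end{aligned}\tag{2}$$
with constant matrices and filter states $\eta_i$ of any finite dimension. The state $\eta_i$ is never transmitted. The subclass $\mathcal J$ without $\eta_i$ is the class used in [1]. The local observer and the control law are also those of [1]:
$$\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad u_i=K_{1i}\hat x_i+K_{2i}\hat x_{i0}.$$

*Remark 1:* The summation in $Z_{1i}$ matters for our converses. Followers that could select individual neighbors, and knew a spanning tree, could apply Theorem 1 below to that tree, for which $\lambda_1=1$.

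### B. Assumptions

*Assumption 1:* Each $(A_i,B_i)$ is stabilizable and each $(A_i,C_i)$ is detectable, $i\ge1$.

*Assumption 2:* $(A_0,C_0)$ is detectable.

*Assumption 3:* For each $i\ge1$ there are $\Pi_i,\Gamma_i$ with $\Pi_iA_0=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=C_0$.

*Assumption 4:* The $w_{1ij}$ and $w_{2ij}$ are independent scalar standard Brownian motions.

*Assumption 5:* Every follower can be reached from the leader by a directed path.

These are the assumptions of [1], except that the leader need not be observable and the follower graph may be directed. Assumption 5 is equivalent to $\lambda_1>0$.

## III. Main Results

Write $\delta_i=\hat x_{i0}-x_0$, so that $\delta_0=0$.

**Definition 1.** The observer (2) is *mean square stable* if, when all $\Upsilon_{ij}=0$, every $\delta_i(t)$ and $\eta_i(t)$ tends to zero in mean square for all initial values. A strategy achieves *stable tracking* if its observer is mean square stable and
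$$\mathbb E\|y_i(t)-y_0(t)\|^2\le c_0e^{-\gamma t}+c\sum_{k,j}a_{kj}\|\Upsilon_{kj}\|^2,\qquad t\ge0,\ 1\le i\le N,$$
where $c,\gamma>0$ and only $c_0$ depends on the initial values.

Stable tracking implies mean square bounded output tracking in the sense of [1]. Without additive noises it implies exponential mean square output tracking.

Our designs start from a fact familiar in low-gain feedback [14].

**Lemma 1.** *Under Assumption 2, for every $\alpha>\lambda^u$ there are $\varepsilon>0$ and $P>0$ such that*
$$A_0P+PA_0^T-PC_0^TC_0P+\varepsilon I=0,\qquad C_0PC_0^T\le2\alpha I.$$

See Appendix A for the proof. Given $\alpha$ and $P$, put
$$G=\frac{PC_0^T}{2\alpha},\qquad S=A_0-\alpha GC_0.$$

Let $r=\mathsf n/\mathsf d$ be a proper real rational function, with $\mathsf d$ monic of degree $\ell$, $r(\infty)=g$ and $0<r(\alpha)<\infty$. Put $\beta=\alpha/r(\alpha)$. The polynomial $s\mathsf d-\beta\mathsf n$ vanishes at $\alpha$, so it equals $(s-\alpha)\mathsf d_1$ with $\mathsf d_1$ monic of degree $\ell$. Take a companion realization
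$$\mathsf n/\mathsf d_1=g+\mathsf c(sI_\ell-\mathsf E)^{-1}\mathsf b,\qquad \det(sI_\ell-\mathsf E)=\mathsf d_1.$$
The *$(\alpha,r)$-strategy* uses
$$G_{1i}=G_{2i}=gG,\quad W_{1i}=W_{2i}=\mathsf b\otimes G,\quad D_i=\mathsf c\otimes GC_0,\quad E_i=I_\ell\otimes S+\mathsf E\otimes GC_0.$$
It also uses any $K_{1i},H_i$ that make $A_i+B_iK_{1i}$ and $A_i-H_iC_i$ Hurwitz, and $K_{2i}=\Gamma_i-K_{1i}\Pi_i$. For constant $r$, its observer lies in $\mathcal J$.

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(I) Suppose that*
$$\sigma^2\lambda^u<\lambda_1/2. \tag{3}$$
*Then for every $\alpha\in(\lambda^u,\lambda_1/(2\sigma^2))$, the $(\alpha,r)$-strategy with $r\equiv\sigma^{-2}$ achieves stable tracking.*

*(II) Suppose that the graph has no directed cycle, $p=1$, and $\sigma_{ij}^2=\sigma^2$ on every link. If $\mathcal J_d$ contains a mean square stable observer, then (3) holds.*

This theorem and the next three are proved in Appendix B.

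*Remark 2:* The gain $\sigma^{-2}$ makes the Itô correction cancel the products of errors of different followers. The same closure of second moments occurs in the voter model [15], and it is why no symmetry is needed. Part (II) reduces to a single-channel bound of the kind proved in [13]. It covers stars, so the constant $1/2$ cannot be increased even in the setting of [1].

We now use the filter to change the order of the bound. For undirected graphs, the Rayleigh quotient of the all-ones vector shows that $\lambda_1\le1$.

**Theorem 2.** *Let Assumptions 1–5 hold, let the follower graph be undirected, and let $0<\lambda\le\lambda_1$.*

*(I) Put $\Lambda=6+\ln(1/\lambda)$ and $m=1+\lfloor\log_{16}(1/\lambda)\rfloor$. Suppose that*
$$\sigma^2\lambda^u<\frac{\sqrt\lambda}{6\Lambda^2}. \tag{4}$$
*Choose $\alpha>\lambda^u$ such that (4) holds with $\alpha$ in place of $\lambda^u$. Then the $(\alpha,r)$-strategy with*
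$$r(s)=g+\frac{g^2}{s+\alpha}+\frac{g^2}{m}\sum_{l=1}^m\frac1{s+4^l\alpha},\qquad g=\frac{2\alpha}{\sqrt\lambda}, \tag{5}$$
*achieves stable tracking.*

*(II) Let $R\ge\max_i[M^{-1}]_{ii}$; the choice $R=2/\sqrt\lambda$ is always allowed. Suppose that*
$$\sigma^2\lambda^u<\tfrac17\sqrt{\lambda/R}. \tag{6}$$
*Choose $\alpha>\lambda^u$ such that (6) holds with $\alpha$ in place of $\lambda^u$. Then the $(\alpha,r)$-strategy with $r(s)=2\alpha\sqrt{R/\lambda}+4\alpha^2/(\lambda s)$ achieves stable tracking.*

*Remark 3:* Part (I) adds $(m+1)n$ states to each follower, and part (II) adds $n$. Neither requires a bound on the degrees. The number $[M^{-1}]_{ii}$ is the effective resistance between follower $i$ and the leader. The geometric pole spacing in (5) is borrowed from rational approximations of fractional-order elements [16].

For the remaining converses we specialize the model.

*Assumption 6:* $A_0=a>0$ and $C_0=1$ are scalars, and $\sigma_{ij}^2=\sigma^2$ on every link.

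For $N\ge4$, let $\mathcal R_N$ be the undirected ring of followers $1,\dots,N$ in which only follower $N$ is informed. Lemma 3 below and the test vector $(\sin(\pi i/N))_i$ give $N^{-2}\le\lambda_1\le\pi^2N^{-2}$.

**Theorem 3.** *Let Assumptions 4 and 6 hold on $\mathcal R_N$.*

*(I) If $\mathcal J$ contains a mean square stable observer, then $\sigma^2a\le640\pi^2/N^2$.*

*(II) If $\mathcal J_d$ contains a mean square stable observer, then $\sigma^2a<3/(N-2)$.*

Here each follower may have its own gains, chosen with full knowledge of the graph. Thus no choice of static gains attains the order in (4), and no observer in $\mathcal J_d$ improves the exponent $1/2$.

The designs in Theorems 1(I) and 2(I), like that of [1], need only a lower bound on $\lambda_1$. For such designs we can determine the order exactly.

**Definition 2.** A tuple $(D,E,G_1,W_1)$ is *$\lambda$-universal* for a class of graphs if, on every graph of the class with $\lambda_1\ge\lambda$, some mean square stable observer in $\mathcal J_d$ uses this tuple at all uninformed followers. The informed followers are unrestricted.

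**Theorem 4.** *Let Assumptions 4 and 6 hold, and let $0<\lambda\le2^{-8}$.*

*(I) If a $\lambda$-universal tuple exists for undirected follower graphs, then $\sigma^2a\le c_*\sqrt\lambda/\ln^2(1/\lambda)$, where $c_*$ is an absolute constant.*

*(II) If a $\lambda$-universal tuple exists for all digraphs, then $\sigma^2a\le32\pi^2\lambda$.*

These bounds match (4) and (3), respectively, up to absolute constants.

## IV. Numerical Comparison

We evaluate the sufficient bounds on $\sigma^2\lambda^u$ for two undirected networks with one informed follower, taking $\lambda=\lambda_1$. For the complete graph, $\lambda_1$ is the smaller root of $t^2-(N+1)t+1$, and $R=1+2/N$. For the path informed at one end, $\lambda_1=4\sin^2(\pi/(4N+2))$ and $R=N$.

| Network | (1), from [1] | Theorem 1(I) | Theorem 2(I) | Theorem 2(II) |
|---|---|---|---|---|
| Complete, $N=10^2$ | $2.5\cdot10^{-3}$ | $5.0\cdot10^{-3}$ | $1.5\cdot10^{-4}$ | $1.4\cdot10^{-2}$ |
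| Complete, $N=10^4$ | $2.5\cdot10^{-5}$ | $5.0\cdot10^{-5}$ | $7.2\cdot10^{-6}$ | $1.4\cdot10^{-3}$ |
| Path, $N=10^2$ | $6.1\cdot10^{-5}$ | $1.2\cdot10^{-4}$ | $1.3\cdot10^{-5}$ | $2.2\cdot10^{-4}$ |
| Path, $N=10^4$ | $6.2\cdot10^{-9}$ | $1.2\cdot10^{-8}$ | $4.7\cdot10^{-8}$ | $2.2\cdot10^{-7}$ |
| Path, $N=10^6$ | $6.2\cdot10^{-13}$ | $1.2\cdot10^{-12}$ | $2.4\cdot10^{-10}$ | $2.2\cdot10^{-10}$ |

The first-order filter of Theorem 2(II) already helps at moderate sizes. With our constants, the advantage of (5) appears only when $\lambda_1$ is very small.

## V. Conclusion

The noise condition of [1] holds with twice the constant, on all digraphs rooted at the leader. On undirected graphs, local filters improve its order from $\lambda_1$ to $\sqrt{\lambda_1}/\ln^2(1/\lambda_1)$. Both orders are optimal for universal mean square stable observers of the form (2). We have not determined the exact threshold of a given graph with cycles. Nor do we know whether filters tailored to the graph can remove the logarithms.

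## Appendix A: Lemmas

*Proof of Lemma 1.* By detectability, the Riccati equation has a stabilizing solution $P>0$ for each $\varepsilon>0$. The eigenvalues of $A_0-PC_0^TC_0$ are the stable eigenvalues of the Hamiltonian matrix
$$\begin{bmatrix}A_0^T&-C_0^TC_0\\-\varepsilon I&-A_0\end{bmatrix}.$$
As $\varepsilon\to0$, their sum tends to $-\sum_l|\mathrm{Re}\,\lambda_l(A_0)|$. Hence
$$\mathrm{Tr}(C_0PC_0^T)=\mathrm{Tr}A_0-\mathrm{Tr}(A_0-PC_0^TC_0)\to2\lambda^u<2\alpha.$$
Any sufficiently small $\varepsilon$ therefore works. $\square$

The next lemma reduces an arbitrary leader to a scalar leader with pole $\alpha$. For an $(\alpha,r)$-strategy, define
$$\mathsf A=\begin{bmatrix}\alpha&\mathsf c\\0&\mathsf E\end{bmatrix},\qquad \mathsf B=\begin{bmatrix}g\\\mathsf b\end{bmatrix},\qquad \mathsf C=\begin{bmatrix}1&0\end{bmatrix},$$
$$\mathbf A=I_N\otimes\mathsf A-M\otimes\mathsf{BC},\qquad b_i=e_i\otimes\mathsf B,\qquad h_{ij}=(e_j-e_i)\otimes\mathsf C^T.$$

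**Lemma 2.** *Under Assumptions 1–4, the $(\alpha,r)$-strategy achieves stable tracking if some $Q>0$ satisfies*
$$\Omega:=\mathbf A^TQ+Q\mathbf A+\sigma^2\sum_{i=1}^N\sum_{j=0}^Na_{ij}(b_i^TQb_i)h_{ij}h_{ij}^T\le0. \tag{7}$$

*Proof.* Let $\theta$ stack the vectors $(\delta_i,\eta_i)$. Since $A_0=S+\alpha GC_0$,
$$\begin{aligned}d\theta={}&(I\otimes S+\mathbf A\otimes GC_0)\theta\,dt+\sum_{i,j}a_{ij}\sigma_{ij}(b_ih_{ij}^T\otimes GC_0)\theta\,dw_{2ij}\\&+\sum_{i,j}a_{ij}(b_i\otimes G\Upsilon_{ij})\,dw_{1ij}.\end{aligned}$$
Put $Y=C_0^TC_0/(2\alpha)\ge0$ and $\gamma_0=\varepsilon/\|P\|$. Lemma 1 gives
$$P^{-1}GC_0=Y,\qquad (GC_0)^TP^{-1}GC_0\le Y,\qquad P^{-1}S+S^TP^{-1}=-\varepsilon P^{-2}\le-\gamma_0P^{-1}.$$
Itô's formula for $V=\theta^T(Q\otimes P^{-1})\theta$ then yields
$$\frac d{dt}\mathbb EV\le-\gamma_0\mathbb EV+\mathbb E[\theta^T(\Omega\otimes Y)\theta]+\varpi\le-\gamma_0\mathbb EV+\varpi,$$
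where $\varpi=(2\alpha)^{-1}\sum_{i,j}a_{ij}(b_i^TQb_i)\|\Upsilon_{ij}\|^2$. Thus
$$\mathbb EV(t)\le e^{-\gamma_0t}V(0)+\varpi/\gamma_0,$$
and the observer is mean square stable.

Let $\tilde x_i=x_i-\hat x_i$ and $\Delta_i=x_i-\Pi_ix_0$. By Assumption 3, $y_i-y_0=C_i\Delta_i$ and
$$\dot{\tilde x}_i=(A_i-H_iC_i)\tilde x_i,\qquad \dot\Delta_i=(A_i+B_iK_{1i})\Delta_i-B_iK_{1i}\tilde x_i+B_iK_{2i}\delta_i.$$
This is a Hurwitz system with input $\delta_i$. Variation of constants, Minkowski's inequality and the bound on $\mathbb EV$ give the estimate in Definition 1. $\square$

The following bounds are related to the local spectral estimates of [17].

**Lemma 3.** *Let Assumption 5 hold, let the follower graph be undirected, and let $0<\lambda\le\lambda_1$. Then $\lambda_1\ge N^{-2}$, and for every $i$,*
$$[M^{-1}]_{ii}\le2/\sqrt\lambda,\qquad [M^{-1/2}]_{ii}\le\Lambda/\pi.$$

*Proof.* Let $\xi\in\mathbb R^N$ and $\xi_0=0$. Then $\xi^TM\xi$ is the sum of $(\xi_j-\xi_k)^2$ over all edges, including those at the leader. Telescope $\xi_i$ and $\xi_i^2$ along a simple path from $i$ to the leader. By Cauchy–Schwarz, for every $t>0$,
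$$\xi_i^2\le N\xi^TM\xi,\qquad \xi_i^2\le2\|\xi\|\sqrt{\xi^TM\xi}\le t^{-1/2}\xi^T(M+tI)\xi.$$
Summing the first inequality over $i$ gives $\lambda_1\ge N^{-2}$. The second, with $\xi=(M+tI)^{-1}e_i$, gives $[(M+tI)^{-1}]_{ii}\le t^{-1/2}$. Since $M^{-1}\le2(M+\lambda I)^{-1}$, the bound on $[M^{-1}]_{ii}$ follows. Finally,
$$\pi[M^{-1/2}]_{ii}=\int_0^\infty[(M+tI)^{-1}]_{ii}\frac{dt}{\sqrt t}\le\int_0^\lambda\frac{2\,dt}{\sqrt{\lambda t}}+\int_\lambda^1\frac{dt}t+\int_1^\infty\frac{dt}{t^{3/2}}=\Lambda.\quad\square$$

**Lemma 4.** *Let $r$ be given by (5), and let $\nu\ge\lambda/2$. Then $s\mathsf d+\nu\mathsf n$ is Hurwitz, and*
$$\Big\|\frac r{s+\nu r}\Big\|_2^2\le\frac g\nu+\frac{(4m+1)g}{\nu^{3/2}}.$$

*Proof.* On $\mathrm{Re}\,s\ge0$ we have $\mathsf d\ne0$ and $\mathrm{Re}(s+\nu r)\ge\nu g>0$. This proves the first claim.

On the imaginary axis, $\mathrm{Re}\,r$ decreases with $|\omega|$, and
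$$|r-g|\le\frac{2g^2}{|\omega|},\qquad \mathrm{Re}\,r\ge\frac{g^2}{2m|\omega|}\qquad\text{for }|\omega|\ge\alpha. \tag{8}$$
The first bound is immediate. For the second, suppose $4^l\alpha\le|\omega|\le4^{l+1}\alpha$ with $0\le l<m$. The quantity $|\omega|b/(\omega^2+b^2)$ is at least $2/5$ for one of the two endpoints $b$, and at least $4/17$ for the other. Their sum exceeds $1/2$, which gives the bound. If $|\omega|\ge4^m\alpha$, then $|\omega|\ge\alpha/\sqrt\lambda=g/2$, and $\mathrm{Re}\,r\ge g$ suffices.

Put
$$\varphi(\omega)=\mathrm{Re}\frac1{\mathbf i\omega+\nu r}=\frac{\nu\,\mathrm{Re}\,r}{|\mathbf i\omega+\nu r|^2}>0.$$
The function $(s+\nu r)^{-1}-(s+1)^{-1}$ is stable and $O(s^{-2})$, so its integral over the imaginary axis vanishes. Hence $\frac1{2\pi}\int\varphi=\frac12$.

Let $\mathcal T=\nu r/(s+\nu r)$ and $\omega_0=g\sqrt\nu\ge\alpha$. For $|\omega|\le\omega_0$, use $\mathcal T=1-s/(s+\nu r)$, the monotonicity of $\mathrm{Re}\,r$, and (8) at $\omega_0$:
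$$|\mathcal T|^2\le2+\frac{2\omega^2}{\nu\,\mathrm{Re}\,r}\varphi\le2+4mg\sqrt\nu\,\varphi.$$
For $|\omega|\ge\omega_0$, use $|r|^2\le2g\,\mathrm{Re}\,r+|r-g|^2$ and (8):
$$|\mathcal T|^2=\frac{\nu|r|^2}{\mathrm{Re}\,r}\varphi\le(2g\nu+8mg\sqrt\nu)\varphi.$$
Integration gives $\|\mathcal T\|_2^2\le g\nu+(4m+2/\pi)g\sqrt\nu$. Dividing by $\nu^2$ completes the proof. $\square$

For the converses we use the standard stability criterion [19]. The system $d\theta=\mathbf A\theta\,dt+\sum_lN_l\theta\,dw_l$ is mean square stable if and only if the operator
$$Q\mapsto\mathbf A^TQ+Q\mathbf A+\sum_lN_l^TQN_l$$
is Hurwitz. In that case the preimages of $-I$ under this operator and under its adjoint are unique and positive definite. In particular, mean square stability survives small changes of the coefficients.

Now let Assumptions 4 and 6 hold, and take any mean square stable observer in $\mathcal J_d$. We reuse the symbols $\mathbf A$, $b_i$, $h_{ij}$ for its error equation without additive noises:
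$$d\theta=\mathbf A\theta\,dt+\sum_{i,j}a_{ij}\sigma_{ij}b_{ij}h_{ij}^T\theta\,dw_{2ij},\qquad h_{ij}^T\theta=\delta_j-\delta_i.$$
Here $b_{i0}$ is the input vector of $Z_{2i}$, and $b_{ij}=b_i$, $j\ge1$, is that of $Z_{1i}$. Let $Q$ be the preimage of $-I$ under the above operator. Then $\mathbf A$ is Hurwitz. Integrating the Lyapunov equation and using Parseval's identity gives, for every vector $b$,
$$b^TQb\ge\sigma^2\sum_{i,j}a_{ij}(b_{ij}^TQb_{ij})\,\|h_{ij}^T(sI-\mathbf A)^{-1}b\|_2^2. \tag{9}$$
Let $\Phi_{ik}(s)$ be the $\delta_i$-component of $(sI-\mathbf A)^{-1}b_k$. Set
$$v_i=b_i^TQb_i,\qquad T_{ik}=\sum_{j\ge1}a_{ij}\|\Phi_{jk}-\Phi_{ik}\|_2^2.$$
Then (9) gives
$$v_k\ge\sigma^2\sum_iv_iT_{ik}. \tag{10}$$

**Lemma 5.** *For every uninformed follower $i$ we have $v_i>0$. Moreover, there is a real rational function $q_i$, determined by $(D_i,E_i,G_{1i},W_{1i})$ and $a$, such that $q_i(a)=0$, $q_i(\infty)=\infty$ and*
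$$q_i\Phi_{ik}+(\mathcal L\Phi)_{ik}=\mathbf 1_{\{i=k\}}. \tag{11}$$

*Proof.* Let
$$\mathsf A_i=\begin{bmatrix}a&D_i\\0&E_i\end{bmatrix},\qquad \mathsf B_i=\begin{bmatrix}G_{1i}\\W_{1i}\end{bmatrix},\qquad \mathsf C=\begin{bmatrix}1&0\end{bmatrix}.$$
If the eigenvalue $a$ of $\mathsf A_i$ were unobservable or uncontrollable, the corresponding right or left eigenvector, extended by zeros, would be an eigenvector of $\mathbf A$. This is impossible because $\mathbf A$ is Hurwitz. Hence $\mathsf B_i\ne0$, so $v_i>0$, and $a$ is a pole of the strictly proper function $\mathsf C(sI-\mathsf A_i)^{-1}\mathsf B_i$. Let $q_i$ be its reciprocal. Then (11) follows from the $i$th block row of the resolvent equation. $\square$

We also need two elementary facts. First, Cauchy–Schwarz applied to the impulse response gives
$$\|h\|_2^2\ge2s_0|h(s_0)|^2\qquad(s_0>0). \tag{12}$$
Second, suppose that $v_k\ge\sigma^2\sum_{i\in I}v_it_{ik}$ for all $k$ in a finite set $I$, with $v_k>0$ and $t_{ik}\ge0$. Dividing by $v_k$, summing over $k$ and using the arithmetic–geometric mean inequality gives
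$$|I|\ge2\sigma^2\sum_{i<k}\sqrt{t_{ik}t_{ki}}. \tag{13}$$

## Appendix B: Proofs of the Theorems

### Proof of Theorem 1

(I) Here $\mathbf A=\alpha I-\sigma^{-2}M$ and $b_i=\sigma^{-2}e_i$. The matrix $M_\alpha=M-2\alpha\sigma^2I$ has nonpositive off-diagonal entries, and its eigenvalues have positive real parts. Its inverse is therefore entrywise nonnegative [20]. So the solution $v$ of $v^TM_\alpha=(1,\dots,1)$ is positive.

Take $Q=\mathrm{diag}(v_i)$. For $\xi\in\mathbb R^N$ and $\xi_0=0$,
$$\begin{aligned}\sigma^2\xi^T\Omega\xi&=\sum_iv_i\Big[2\alpha\sigma^2\xi_i^2+\sum_{j\ge0}a_{ij}\big(2\xi_i(\xi_j-\xi_i)+(\xi_j-\xi_i)^2\big)\Big]\\&=\sum_iv_i\Big[2\alpha\sigma^2\xi_i^2+\sum_{j\ge0}a_{ij}(\xi_j^2-\xi_i^2)\Big]\\&=-v^TM_\alpha(\xi_1^2,\dots,\xi_N^2)^T=-\|\xi\|^2.\end{aligned}$$
Thus (7) holds, and Lemma 2 applies.

(II) We may assume $\lambda^u>0$, so that $C_0\ne0$. In a topological ordering $M$ is triangular. Hence some follower $i$ has $\sum_{j\ge0}a_{ij}=\lambda_1$. Set the additive noises to zero and start all ancestors of $i$ with zero error and zero filter state. These remain zero, so $\theta=(\delta_i,\eta_i)$ obeys the mean square stable equation
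$$d\theta=\tilde A\theta\,dt-\sum_ja_{ij}\tilde b_j\tilde c\,\theta\,(dt+\sigma_{ij}dw_{2ij}),\qquad \tilde A=\begin{bmatrix}A_0&D_i\\0&E_i\end{bmatrix},\quad \tilde c=\begin{bmatrix}C_0&0\end{bmatrix},$$
for some vectors $\tilde b_j$. Choose coordinates in which the solution of the adjoint Lyapunov equation is the identity. Then
$$\tilde A+\tilde A^T+\sum_ja_{ij}\big(\sigma^2\|\tilde c\|^2\tilde b_j\tilde b_j^T-\tilde b_j\tilde c-\tilde c^T\tilde b_j^T\big)<0.$$
Completing the squares gives
$$\tilde A+\tilde A^T<\frac{\lambda_1}{\sigma^2}\,\frac{\tilde c^T\tilde c}{\|\tilde c\|^2}.$$
Compress this inequality to the unstable invariant subspace of $\tilde A$ and take traces. The left side is at least $2\lambda^u$, and the right side is at most $\lambda_1/\sigma^2$. This proves (3). $\square$

### Proof of Theorem 2

Let $\mu\ge\lambda$ and $\nu=\mu-\beta$. Since $\mathsf C(sI-\mathsf A)^{-1}\mathsf B=\mathsf n/(s\mathsf d-\beta\mathsf n)$, we have
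$$\det(sI-\mathsf A+\mu\mathsf{BC})=s\mathsf d+\nu\mathsf n,\qquad \mathsf C(sI-\mathsf A+\mu\mathsf{BC})^{-1}\mathsf B=\frac r{s+\nu r}.$$
Put $f(\mu)=\|r/(s+\nu r)\|_2^2$. We claim that it suffices to prove that these polynomials are Hurwitz and that
$$2\sigma^2[Mf(M)]_{ii}<1\qquad\text{for all }i. \tag{14}$$

Indeed, an orthogonal diagonalization of $M$ then shows that $\mathbf A$ is Hurwitz. It also shows that the solution $Q_0\ge0$ of
$$\mathbf A^TQ_0+Q_0\mathbf A=-2M\otimes\mathsf C^T\mathsf C$$
satisfies $b_i^TQ_0b_i=2[Mf(M)]_{ii}$. Let $Q_1>0$ solve $\mathbf A^TQ_1+Q_1\mathbf A=-I$. For small $\tau>0$, the matrix $Q=Q_0+\tau Q_1>0$ has $\sigma^2b_i^TQb_i\le1$ for all $i$. Since
$$\sum_{i,j}a_{ij}h_{ij}h_{ij}^T=(2\mathcal L+F)\otimes\mathsf C^T\mathsf C\le2M\otimes\mathsf C^T\mathsf C,$$
we obtain (7), and Lemma 2 proves the claim.

(I) We have $r(\alpha)\ge g^2/(2\alpha)=2\alpha/\lambda$. Hence $\beta\le\lambda/2$ and $\nu\ge\mu/2$. Lemma 4 gives the Hurwitz property and
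$$\mu f(\mu)\le2g+2\sqrt2\,(4m+1)g\,\mu^{-1/2}.$$
Moreover, $4m+1\le5+\ln(1/\lambda)/\ln2\le\frac32\Lambda-4$ and $2\sqrt2<\pi$. By Lemma 3,
$$2[Mf(M)]_{ii}\le2g\big(2+(\tfrac32\Lambda-4)\Lambda\big)\le3g\Lambda^2=\frac{6\alpha\Lambda^2}{\sqrt\lambda}.$$
The choice of $\alpha$ gives (14).

(II) Write $r=g+\kappa/s$ with $\kappa=4\alpha^2/\lambda$. Then $\beta\le\lambda/4$ and $\nu\ge3\mu/4$. The polynomial $s^2+\nu gs+\nu\kappa$ is Hurwitz, and
$$f(\mu)=\Big\|\frac{gs+\kappa}{s^2+\nu gs+\nu\kappa}\Big\|_2^2=\frac g{2\nu}+\frac\kappa{2g\nu^2}.$$
Therefore
$$2[Mf(M)]_{ii}\le\frac{4g}3+\frac{16\kappa R}{9g}=\frac{56}9\,\alpha\sqrt{R/\lambda}<7\alpha\sqrt{R/\lambda},$$
which gives (14). Lemma 3 justifies the choice $R=2/\sqrt\lambda$. $\square$

### Proof of Theorem 3

(I) After a small perturbation we may assume that all $G_{1i}\ne0$. Put
$$\mathsf G=\mathrm{diag}(G_{1i}),\qquad \mathsf K=\mathcal L+\frac{G_{2N}}{G_{1N}}e_Ne_N^T,\qquad \bar g=\max\{|G_{11}|,\dots,|G_{1N}|,|G_{2N}|\}.$$
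Then $\mathbf A=aI-\mathsf{GK}$ and $\|\mathsf{GK}\|\le5\bar g$.

We first bound $\bar g$. Choose a link with $b_{ij}=\pm\bar ge_i$, and let $h(s)=h_{ij}^T(sI-\mathbf A)^{-1}b_{ij}$. By (9), $\sigma^2\|h\|_2^2\le1$. At $s_0=a+20\bar g$, the Neumann series gives
$$|h(s_0)|\ge\frac1{20}\Big(1-\frac{\sqrt2}3\Big)\ge\frac1{40}.$$
Hence (12) yields $\sigma^2\bar g\le40$.

Since $\mathbf A$ is Hurwitz, the symmetric matrix $\mathsf K-t\mathsf G^{-1}$ is nonsingular for all real $t\le a$. Its number of negative eigenvalues is therefore constant there. At $t=0$ this number is at most one, because $\mathsf K$ is a rank-one perturbation of $\mathcal L\ge0$. Letting $t\to-\infty$ shows that at most one $G_{1i}$ is negative.

Consider the subspace on which $\xi_N=0$, and $\xi_i=0$ whenever $G_{1i}<0$. It has codimension at most two, and on it
$$\xi^T(\mathsf K-a\mathsf G^{-1})\xi\le\xi^T\mathcal L\xi-(a/\bar g)\|\xi\|^2.$$
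If $a/\bar g$ exceeded the fourth smallest eigenvalue of $\mathcal L$, then $\mathsf K-a\mathsf G^{-1}$ would have two negative eigenvalues. Thus
$$a\le4\bar g\sin^2(2\pi/N)\le\frac{640\pi^2}{\sigma^2N^2}.$$

(II) From now on, ring indices are read modulo $N$. Fix $1\le k\le N-1$. At $s=a$, equation (11) says that $(\mathcal L\Phi(a))_{ik}=\mathbf 1_{\{i=k\}}$ for $1\le i\le N-1$. So $i\mapsto\Phi_{ik}(a)$ has slope $(N-k)/N$ on $[0,k]$ and slope $-k/N$ on $[k,N]$. For $i<k$, (12) gives
$$T_{ik}\ge\frac{4a(N-k)^2}{N^2},\qquad T_{ki}\ge\frac{4ai^2}{N^2}.$$
By (10) and (13),
$$N-1\ge\frac{8\sigma^2a}{N^2}\sum_{1\le i<k\le N-1}i(N-k)=\frac{8\sigma^2a}{N^2}\binom{N+1}4.$$
Hence $\sigma^2a\le3N/((N+1)(N-2))<3/(N-2)$. $\square$

### Proof of Theorem 4

Put $L=\lfloor\lambda^{-1/2}/4\rfloor$ and $N=4L$. Then $L\ge4$, $L\ge\lambda^{-1/2}/8$, and $\mathcal R_N$ has $\lambda_1\ge N^{-2}\ge\lambda$. Let $q$ be the function of Lemma 5 for the universal tuple, and let $(\mathsf A_*,\mathsf B_*,\mathsf C)$ be the realization of $1/q$ used there. Put
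$$\mu_0=4\sin^2(\pi/N)\le\frac{\pi^2}{4L^2}.$$

*Step 1: values that $q$ must omit.* As in the gain margin problem [18], robustness excludes a set of values. Let $\mathcal K$ be any graph of the class under consideration, with Laplacian $\mathcal L_{\mathcal K}$. Form the Cartesian product of the ring with $\mathcal K$, and inform the followers whose ring coordinate is $N$. The grounded Laplacian is $M\otimes I+I\otimes\mathcal L_{\mathcal K}$, so $\lambda_1$ is unchanged.

Let $\mathcal L_{\mathcal K}\chi=\tau\chi$ with $\chi\ne0$. The vector $\phi=(\sin(2\pi i/N))_i\otimes\chi$ vanishes at the informed followers. It is an eigenvector of the follower Laplacian with eigenvalue $\mu_0+\tau$.

Suppose that $q(s_0)=-\mu_0-\tau$. Then $s_0$ is a pole of $1/(q+\mu_0+\tau)$, hence an eigenvalue of $\mathsf A_*-(\mu_0+\tau)\mathsf B_*\mathsf C$, say with eigenvector $\xi$. Give each uninformed follower $j$ the state $\phi_j\xi$, and each informed follower the state zero. Both inputs of an informed follower then have zero drift, so this is an eigenvector of $\mathbf A$ for $s_0$. Consequently
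$$q(s)\ne-\mu_0-\tau\qquad\text{for }\mathrm{Re}\,s>0. \tag{15}$$
A nonconstant rational function is an open map. So (15) extends to every $\tau$ in the closure of the set of Laplacian eigenvalues of the class.

*Step 2: proof of (II).* The Laplacian eigenvalues of products of $d\ge2$ directed cycles are the numbers $d-\sum_{l=1}^d\zeta_l$, with roots of unity $\zeta_l$. They are dense in the disc $|\tau-d|\le d$. These discs cover the open right half-plane, so (15) shows that $q+\mu_0$ is positive real. It has a pole at infinity, and hence [22]
$$q(s)+\mu_0=s/g+q_0(s)$$
with $g>0$ and $q_0$ proper and positive real. Setting $s=a$ gives $a\le g\mu_0$.

Next take $d$ informed followers that hear only the leader, and one uninformed follower $k$ that hears all of them. This graph has $\lambda_1=1$. Here $\Phi_{jk}=0$ for $j\ne k$, and $\Phi_{kk}=1/(q+d)$. By (10) and (12) with $s_0=gd$,
$$1\ge\sigma^2d\,\Big\|\frac1{q+d}\Big\|_2^2\ge\frac{2\sigma^2gd^2}{(q(gd)+d)^2}\longrightarrow\frac{\sigma^2g}2\qquad(d\to\infty).$$
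Therefore $\sigma^2a\le2\mu_0\le32\pi^2\lambda$, which proves (II).

The remaining steps prove (I). They bound, from both sides, the rate at which a disturbance of frequency $\omega$ decays along the ring.

*Step 3: tracking requires slow decay.* For $z\in\mathbb C$, write $z+2=2\cosh\psi$ with $\mathrm{Re}\,\psi\ge0$, and put
$$\mathcal X(z)=\mathrm{Re}\,\psi=\frac1\pi\int_0^\pi\ln|z+2-2\cos\vartheta|\,d\vartheta.$$
This is the Green function of the complement of $[-4,0]$ with pole at infinity [21]. It is continuous and subharmonic on $\mathbb C$, harmonic off $[-4,0]$, zero on $[-4,0]$, and equal to $\ln|z|+o(1)$ at infinity. Also $\mathcal X(t)=\mathcal X(-4-t)\le\sqrt t$ for $t\ge0$. The maximum principle outside $[-4-\mu_0,-\mu_0]$ gives
$$\mathcal X(z)\le\mathcal X(z+\mu_0)+\sqrt{\mu_0}\qquad(z\in\mathbb C). \tag{16}$$

The Laplacian eigenvalues of undirected cycles are dense in $[0,4]$. By Step 1, for each $\tau\in[0,4]$ the rational function $q+\mu_0+\tau$ has no zero in $\mathrm{Re}\,s>0$. Let $\mathcal P(\omega)=a/(\pi(a^2+\omega^2))$. The Poisson–Jensen formula and $q(a)=0$ give
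$$\int\mathcal P(\omega)\ln|q(\mathbf i\omega)+\mu_0+\tau|\,d\omega\le\ln(\mu_0+\tau);$$
poles in the right half-plane only decrease the left side. Average over $\tau=2-2\cos\vartheta$ and apply (16). With $\rho(\omega)=\mathcal X(q(\mathbf i\omega))$, we obtain
$$\int\mathcal P(\omega)\rho(\omega)\,d\omega\le\mathcal X(\mu_0)+\sqrt{\mu_0}\le\pi/L. \tag{17}$$

*Step 4: the noise requires fast decay.* We work on $\mathcal R_N$. The closed loop is invariant under the reflection $i\mapsto N-i$. Hence $\Phi_{N-i,N-k}=\Phi_{ik}$ and, since $Q$ is unique, $v_{N-i}=v_i$.

For $k\in I=\{1,\dots,2L-1\}$, put $\Psi_{ik}=\Phi_{ik}-\Phi_{i,N-k}$. This vanishes at $i=0$ and $i=2L$, and by (11),
$$(q+2)\Psi_{ik}-\Psi_{i-1,k}-\Psi_{i+1,k}=\mathbf 1_{\{i=k\}},\qquad i\in I.$$
Write $q(\mathbf i\omega)+2=2\cosh\psi$ with $\mathrm{Re}\,\psi=\rho$. For all but finitely many $\omega$,
$$\Psi_{ik}=\frac{\sinh(\min\{i,k\}\psi)\,\sinh((2L-\max\{i,k\})\psi)}{\sinh\psi\,\sinh(2L\psi)}.$$
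Let $U_{ik}=(\Psi_{i+1,k}-\Psi_{i-1,k})/2$. For $i<k$,
$$U_{ik}=\frac{\cosh(i\psi)\sinh((2L-k)\psi)}{\sinh(2L\psi)},\qquad U_{ki}=-\frac{\sinh(i\psi)\cosh((2L-k)\psi)}{\sinh(2L\psi)}.$$

For all $i,k\in I$, the function $2U_{ik}$ is a signed sum of the four differences that occur in $T_{ik}$ and $T_{i,N-k}$. Thus
$$\|U_{ik}\|_2^2\le T_{ik}+T_{i,N-k}=T_{ik}+T_{N-i,k}.$$
By (10), $v_k\ge\sigma^2\sum_{i\in I}v_i\|U_{ik}\|_2^2$. Applying (13) and Cauchy–Schwarz, and writing $\zeta=e^{-4\psi}$, we get
$$\int\Sigma(\omega)\,d\omega\le\frac{8\pi L}{\sigma^2},\qquad \Sigma:=4\sum_{i<k}|U_{ik}U_{ki}|=\sum_{i<k}e^{-2(k-i)\rho}\,\frac{|1-\zeta^i|\,|1-\zeta^{2L-k}|}{|1-\zeta^L|^2}. \tag{18}$$

We claim that, for an absolute constant $c_1>0$,
$$\Sigma\ge\frac{c_1L}{\rho+1/L}\qquad\text{whenever }\rho\le1. \tag{19}$$

Suppose first that $\rho\le1/L$, and keep the terms with $i<L<k$. Since $|\zeta|\le1$, we have $|1-\zeta^L|\le|1-\zeta^i|+|1-\zeta^{L-i}|$. Hence
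$$\sum_{i=1}^{L-1}|1-\zeta^i|\ge\frac{L-1}2\,|1-\zeta^L|,$$
and so $\Sigma\ge e^{-4}(L-1)^2/4$.

Suppose next that $1/L<\rho\le1$. Keep the terms with $L/2\le i\le L$ and $1\le k-i\le\lceil1/(2\rho)\rceil$. There are at least $L/(4\rho)$ of them. For each, $k-i\le L/2+1\le3L/4$, so both $i$ and $2L-k$ are at least $L/4$. Thus $|\zeta|^i$ and $|\zeta|^{2L-k}$ are at most $e^{-1}$. Also $2(k-i)\rho\le3$. Each term is therefore at least $e^{-3}(1-e^{-1})^2/4$. This proves (19).

By (18) and (19), and since $1/(\rho+1/L)<1$ where $\rho>1$, there is an absolute constant $c_2$ with
$$\int_{|\omega|\le\sigma^{-2}}\frac{d\omega}{\rho(\omega)+1/L}\le\frac{c_2}{\sigma^2}. \tag{20}$$

*Step 5: conclusion.* By Cauchy–Schwarz, (17) and (20),
$$\frac{4a}\pi\,\mathrm{arsinh}^2\frac1{\sigma^2a}=\Big(\int_{|\omega|\le\sigma^{-2}}\sqrt{\mathcal P(\omega)}\,d\omega\Big)^2\le\frac{\pi+1}L\cdot\frac{c_2}{\sigma^2}.$$
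Theorem 3(II) gives $\sigma^2a<3/(4L-2)\le1/L$. Since $\lambda\le2^{-8}$,
$$\mathrm{arsinh}\frac1{\sigma^2a}\ge\ln(2L)\ge\frac14\ln\frac1\lambda.$$
Together with $1/L\le8\sqrt\lambda$, this proves (I) with $c_*=32\pi(\pi+1)c_2$. $\square$
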